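# A SHORT CONVERGENCE PROOF FOR THE ITERATIVE PENALTY METHOD WITH A STRONGLY MONOTONE OPERATOR

Claude

*Autonomous unpublished manuscript*

We derive Kovtunenko's convergence theorem for the iterative penalty method [1, Theorem 1] from one inequality and the contraction principle, with the same hypotheses and a better rate. The constant printed in the error estimate of [1] is recovered when the embedding constant is normalized to 1, which costs no generality, and also when the penalty parameter is small. An example shows that the printed estimate is false without some condition of this kind.

Let $V$ be a real reflexive Banach space with norm $\|\cdot\|$, dual $V^*$, dual norm $\|\cdot\|_*$, and pairing $\langle\cdot,\cdot\rangle$. Let $W$ be a Hilbert space with scalar product $(\cdot,\cdot)$ such that $V\subseteq W\subseteq V^*$, where $\langle a,v\rangle=(a,v)$ for $a\in W$, $v\in V$, and, for some $c>0$,

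$$\|v\|_W\le c\|v\|\quad\forall v\in V. \tag{1}$$

Let $K$ be a nonempty closed convex set in $W$, and let $Pa$ be the point of $K$ nearest to $a\in W$. We are given $f\in V^*$ and an operator $A:V\to V^*$ which is radially continuous (each function $s\mapsto\langle A(v+sw),w\rangle$ is continuous on $[0,1]$) and strongly monotone with constant $M>0$:

$$\langle Av-Aw,v-w\rangle\ge M\|v-w\|^2\quad\forall v,w\in V. \tag{2}$$

For a fixed $\varepsilon>0$, put

$$F(v,a)=Av+\varepsilon^{-1}(v-Pa),\qquad v\in V,\ a\in W.$$

In this notation, the penalized equation for the variational inequality with data $A$, $f$, $K$ is

$$F(u,u)=f, \tag{3}$$

and the method of [1], started from any $u^0\in V$, is

$$F(u^{n+1},u^n)=f,\qquad n=0,1,2,\dots. \tag{4}$$

As in [1], the iterates are defined by the Browder–Minty theorem: a radially continuous, strongly monotone operator from a real reflexive Banach space to its dual is bijective [2, Chapter III, Theorems 2.1 and 2.2]. Applied to $v\mapsto Av+\varepsilon^{-1}v$, it gives for each $a\in W$ a unique $Ta\in V$ with $F(Ta,a)=f$. We use that theorem only to define the steps. Thus (4) reads $u^{n+1}=Tu^n$, and (3) reads $u=Tu$.

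**Lemma.** *If $v,w\in V$, $a,b\in W$, and $z=v-w$, then*

$$\varepsilon M\|z\|^2+\|z\|_W^2\le\|a-b\|_W\|z\|_W+\varepsilon\|F(v,a)-F(w,b)\|_*\|z\|. \tag{5}$$

PROOF. Put $d=Pa-Pb$. For $0<\lambda\le1$, the points $Pa-\lambda d$ and $Pb+\lambda d$ lie in $K$, so

$$\|a-Pa\|_W^2+\|b-Pb\|_W^2\le\|a-Pa+\lambda d\|_W^2+\|b-Pb-\lambda d\|_W^2.$$

Expanding gives $(1-\lambda)\|d\|_W^2\le(a-b,d)$. Letting $\lambda\to0$ gives the classical bound $\|d\|_W\le\|a-b\|_W$. Now apply this bound and (2) to the identity

$$\varepsilon\langle Av-Aw,z\rangle+\|z\|_W^2=(d,z)+\varepsilon\langle F(v,a)-F(w,b),z\rangle.\qquad\square$$

Denote the initial residual by $r=f-F(u^0,u^0)$, and set

$$q=\frac{c^2}{c^2+\varepsilon M},\qquad \rho=\frac{c^2}{c^2+2\varepsilon M},\qquad \theta=\max_{0\le t\le c}\frac{\varepsilon Mt}{t^2+\varepsilon M}.$$

Then $q^2\le\rho<1$, because $(1+x)^2\ge1+2x$ for $x=\varepsilon M/c^2$. Also $\theta\le\min\{c,\tfrac12\sqrt{\varepsilon M}\}$, because $t^2+\varepsilon M$ is at least $\varepsilon M$ and at least $2t\sqrt{\varepsilon M}$.

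**Theorem 1.** *Equation* (3) *has exactly one solution $u\in V$, the iterates* (4) *converge to it strongly in $V$, and*

$$\|u-u^{n+1}\|\le\theta\,c(\varepsilon M^2)^{-1}q^n\|r\|_*,\qquad n=0,1,2,\dots. \tag{6}$$

*Hence, if $\theta\le1$, and in particular if $c\le1$ or $\varepsilon M\le4$, the estimate stated in* [1] *holds:*

$$\|u-u^{n+1}\|\le c(\varepsilon M^2)^{-1}\rho^{n/2}\|r\|_*. \tag{7}$$

*For arbitrary $c$, $\varepsilon$, and $M$, it holds with the leading factor $c$ replaced by $c^2$.*

PROOF. Take $v=Ta$ and $w=Tb$ in (5), so that the last term vanishes. If $z\ne0$ and $t=\|z\|_W/\|z\|$, then $t\le c$ and (5) becomes $\|z\|\le t(t^2+\varepsilon M)^{-1}\|a-b\|_W$. Since $\|z\|_W=t\|z\|$, this gives

$$\|Ta-Tb\|\le\frac{\theta}{\varepsilon M}\|a-b\|_W,\qquad \|Ta-Tb\|_W\le q\|a-b\|_W. \tag{8}$$

So $T$ is a contraction of the complete space $W$ and has a unique fixed point $u=Tu\in V$.

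Next take $v=a=u$ and $w=b=u^0$ in (5). The $W$-terms cancel, leaving $M\|u-u^0\|\le\|r\|_*$. By (8) and (1),

$$\|u-u^{n+1}\|\le\frac{\theta}{\varepsilon M}\|u-u^n\|_W\le\frac{\theta q^n}{\varepsilon M}\|u-u^0\|_W\le\frac{\theta c\,q^n}{\varepsilon M^2}\|r\|_*.\qquad\square$$

REMARK 1. In [1], estimate (7) is stated with no condition on $c$ or $\varepsilon M$, and in that form it is false. Take $V=W=\mathbb R$ and

$$\|v\|=|v|,\quad (v,w)=c^2vw,\quad \langle Av,w\rangle=Mvw,\quad K=[0,\infty),\quad f=0,\quad u^0=1.$$

Then $u=0$, $u^n=q^n$, and $\|r\|_*=M$. For $n=0$, $c=2$, and $\varepsilon M=12$, estimate (7) asserts that $1/4\le1/6$.

For general parameters in this example, (7) with $n=0$ is equivalent to $(c-1)\varepsilon M\le c^2$. This fails for every $c>1$ if $\varepsilon M$ is large, and for every $\varepsilon M>4$ if $c=2$. So neither of the thresholds $1$ and $4$ in Theorem 1 can be raised. The example also shows that the rate $q$ is optimal, and it gives equality in (6) when $c^2\le\varepsilon M$.

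REMARK 2. The condition in Theorem 1 excludes no problem and no iteration. Multiplying both $(\cdot,\cdot)$ and $\varepsilon$ by $c^{-2}$ leaves $P$ and $F$ unchanged and makes the constant in (1) equal to 1.

Even without rescaling, Theorem 1 gives (7) wherever the argument of [1] does. In deriving its formula (16), that argument bounds $\|\cdot\|_W^2$ by $\|\cdot\|^2+(\varepsilon M)^{-1}\|\cdot\|_W^2$. Inequality (1) justifies this only if $t^2\le1+t^2/(\varepsilon M)$ on $[0,c]$. In that case $t\le\max\{1,t^2\}\le1+t^2/(\varepsilon M)$ on $[0,c]$, so $\theta\le1$.

The lemma also covers the perturbed method of [1]. Suppose that $B:V\to V^*$ satisfies $\|Bv-Bw\|_*\le\sigma\|v-w\|$ for all $v,w\in V$, with $\sigma>0$. Replace (3) and (4) by

$$F(u,u)=f-Bu, \tag{9}$$

$$F(u^{n+1},u^n)=f-Bu^n,\qquad u^0\in V. \tag{10}$$

**Theorem 2.** *Suppose that $\varkappa=M-\sigma>0$, and put $Q=(c^2+\varepsilon\sigma)/(c^2+\varepsilon M)<1$ and $s=c^2/(\varepsilon\sigma)$. Then* (9) *has exactly one solution $u\in V$, and the iterates* (10) *satisfy*

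$$\|u-u^n\|\le\varkappa^{-1}\sqrt{1+s}\;Q^n\|r-Bu^0\|_*,\qquad n=0,1,2,\dots. \tag{11}$$

PROOF. For $a\in V$, let $Sa\in V$ be the unique solution of $F(Sa,a)=f-Ba$. We use a multiple of the norm chosen in [1], namely $[v]^2=\varepsilon\sigma\|v\|^2+\|v\|_W^2$. By (1),

$$\varepsilon\sigma\|v\|^2\le[v]^2\le\varepsilon\sigma(1+s)\|v\|^2. \tag{12}$$

For $z=Sa-Sb$, inequalities (1), (5), and the Cauchy–Schwarz inequality give, in turn,

$$Q^{-1}[z]^2\le\varepsilon M\|z\|^2+\|z\|_W^2\le\|a-b\|_W\|z\|_W+\varepsilon\sigma\|a-b\|\|z\|\le[a-b][z].$$

So $S$ is a contraction of the complete space $(V,[\cdot])$. Its fixed point $u$ is the unique solution of (9), and $[u-u^n]\le Q^n[u-u^0]$. Taking $v=a=u$ and $w=b=u^0$ in (5), we find

$$M\|u-u^0\|\le\|r-Bu\|_*\le\|r-Bu^0\|_*+\sigma\|u-u^0\|.$$

Thus $\varkappa\|u-u^0\|\le\|r-Bu^0\|_*$, and (11) follows from (12). $\square$

REMARK 3. Theorem 2 of [1] asserts that $\|u-u^{n+1}\|\le kR^{n/2}\|r-Bu^0\|_*$, where, in the present notation,

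$$k=\varkappa^{-1}Q\Bigl(1+\frac{s}{\sqrt{1+s}}\Bigr),\qquad R^{-1}=2Q^{-1}-1.$$

Since $\sqrt{1+s}\le1+s/\sqrt{1+s}$ and $Q^2\le R$, that estimate follows from (11) exactly as printed.

REMARK 4. The proof of Theorem 1 in [1] renorms $V$ and estimates differences of consecutive iterates. It then passes to the limit in the equation, using the demicontinuity of $A$ and the continuity of the penalty operator $I-P$. Two further estimates, one of which uses the monotonicity of $I-P$, convert differences into errors. The proof of Theorem 1 above consists of two substitutions in (5) and the contraction principle. It needs no auxiliary norm, no weak convergence, no limit passage in the equation, and none of those three properties as a separate result.

The fixed point idea itself is classical. In a single Hilbert space, an equation containing a Yosida approximation, such as $\varepsilon^{-1}(I-P)$, is solved by contraction in Brézis [3, Chapter II]. In that setting (4) is an iteration of a product of two resolvents, studied by Mahey and Pham Dinh Tao [4] and by Bauschke, Combettes, and Reich [5]. Variants of the iterative penalty method, including a Hilbert space version, appear in [6, Sections 1.3.3 and 1.3.4]. No novelty is claimed for the contraction idea, for comparing the iterates directly with the solution, or for the rate $q$ when $V=W$. The contribution of this note is to obtain the contraction in $W$, the return to the Banach norm of $V$, and the residual bound all from (5), and to correct the constant in (7). The comparison in Remark 4 is made with [1] because it contains the only proof in this generality known to us; we have not made a line-by-line comparison with the variants in [6].
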